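# Elevator dispatching problem in a fixed building: hardness of approximation and tractable cases

Claude

*Autonomous unpublished manuscript*

**Abstract** An elevator controller works in one building, where only the number of requests can grow. We study the static elevator dispatching problem with the average waiting time objective and first-come first-served boarding when the floors, the number $m$ of elevators and their capacity $Q$ are constants. Requests are single passengers, the cars are initially empty, and there are no time windows. For all $m\ge2$ and $Q\ge2$ we prove that the problem is NP-hard to approximate within some factor $1+\varepsilon$, already with 15 floors, constant speed and no door times. These instances contain requests that are assigned to elevators in advance. In a sufficiently tall fixed building, the same holds without assigned requests and with any given door and acceleration times. In contrast, in every building the problem is polynomially solvable if $m=1$ and has a polynomial-time approximation scheme if $Q=1$. It is also polynomially solvable in pure up-peak and down-peak traffic, and when the boarding order is free.

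**Keywords** Elevator dispatching problem · Routing · Computational complexity · Approximation

**Mathematics Subject Classification** 90B06 · 90C27 · 90C60 · 68Q17

## 1 Introduction

This paper asks whether the static elevator dispatching problem (EDP) can be solved, exactly or nearly so, in polynomial time in a given building. We use the model of Ruokokoski et al. (2015). Passengers with known destinations wait at their floors. Each is allocated to an elevator, unless the request is already assigned to one, and each elevator is given a route, so that the average waiting time is minimized. An elevator respects its capacity and reverses only when empty. When it loads at a floor, the passengers allocated to it board in their order of arrival until the car is full.

A group controller solves this problem repeatedly and in real time. Exact methods for it and its variants were developed by Tanaka et al. (2005), Hiller et al. (2014) and Ruokokoski et al. (2016). Ruokokoski et al. (2015) stated all its constraints explicitly and analyzed its polytope in down-peak traffic, with efficient algorithms as the eventual aim. Husgafvel (2016) continued with up-peak traffic.

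Many related routing problems on a line are NP-hard (Guan 1998; de Paepe et al. 2004; Bjelde et al. 2021), also when reversals are forbidden (Lauerbach et al. 2024). In those reductions the line is part of the input, so they do not exclude an efficient algorithm for each particular building. There are good reasons to expect such algorithms. A fixed building has a bounded number of passenger types, which invites dynamic programming, and Lauerbach et al. (2024) minimize the number of turns in polynomial time when the capacity and the number of stops are fixed and there are no time windows. Moreover, first-in first-out queues do not make the makespan problem hard for one vehicle of unit capacity on a line (Hauptmeier et al. 2001). To our knowledge, the complexity of the EDP in a fixed building has not been determined.

We show that the expectation fails. Consider single passengers, initially empty cars and no time windows, and assume $\mathrm P\ne\mathrm{NP}$. *In a building with at least 15 floors, constant speed and no door times, the EDP has a polynomial-time approximation scheme (PTAS) if and only if there is one elevator or the capacity is one.* The hard instances with 15 floors use assigned requests. In a sufficiently tall fixed building these are not needed, and door and acceleration times may be included. If the boarding order is dropped, the problem becomes polynomially solvable in every building. The hardness therefore comes from combining allocation with first-come first-served boarding.

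The reason is that an allocation splits each queue into subsequences, and different elevators can advance through the queues at different relative speeds. This couples passengers who arrived far apart in time. The closest result of this kind that we know is the NP-hardness of unshuffling a string over a fixed alphabet (Buss and Soltys 2014). To obtain a constant gap we combine probabilistically checkable proofs (PCPs) with the monotone expanders of Bourgain and Yehudayoff (2013) and the self-matching strings of Haeupler and Shahrasbi (2021).

Section 2 defines the problem and treats the tractable cases. Section 3 prepares a hard graph problem whose edges can be stored in seven queues. Section 4 reduces it to the EDP, and Sect. 5 concludes.

## 2 Formulation of the EDP in a fixed building

### 2.1 Notation and definitions

A *building* consists of floors $1,\dots,F$, a group of $m$ identical elevators of capacity $Q$, a rational metric $\tau$ on the floors, and a rational transfer time $\sigma\ge0$. The value $\tau(f,g)$ includes flight and door times. The building is *uniform* if $\tau(f,g)=|f-g|$, with $\sigma$ arbitrary. Constants in $O(\cdot)$ may depend on the building.

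An *instance* gives the initial floors of the empty elevators and $n$ passengers, indexed in order of arrival. Passenger $i$ has an arrival floor, a different destination floor, an elapsed time $\gamma_i\ge0$, and possibly an *assigned* elevator. Passengers with the same arrival floor and direction form a *queue*.

A *route* is a sequence of pickups and deliveries. The first takes place when the elevator reaches its floor, and successive ones at floors $f$ and $g$ are $\sigma+\tau(f,g)$ apart in time. The constraints are as follows.

- **(C1)** Each passenger is picked up and later delivered by one elevator, which is the assigned one if there is one. The load never exceeds $Q$.
- **(C2)** An elevator never moves away from, or beyond, the destination of a passenger on board.
- **(C3)** At a stop, passengers first leave in reverse order of boarding and then enter in order of arrival.
- **(C4)** If an elevator loads from a queue and leaves behind a member of that queue who is allocated to it, then it is full, and that member arrived after those who boarded.

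Constraints (C3) and (C4) are the service order and boarding constraints of Ruokokoski et al. (2015). They imply the following property.

- **(FIFO)** Each elevator picks up its own passengers from each queue in their order of arrival.

With $t_i$ denoting the pickup time of passenger $i$, the objective is to minimize $\frac1n\sum_i(t_i+\gamma_i)$. We call $\sum_it_i$ the *cost*. An approximation guarantee for the cost implies the same guarantee for the objective. At most $Q$ passengers board between two moves of an elevator, so for large $n$ every feasible solution has cost $\Theta(n^2)$.

**Example 1** Let $Q=2$, and let the destinations in the queue of floor 1 be $2,F,2,F,\dots$. A single elevator must go to floor $F$ on every trip. Two elevators can split the queue by destination, and then only half of the trips go to floor $F$.

### 2.2 Polynomially solvable cases

**Lemma 1** *Cut the queues into $g$ segments of consecutive passengers in total, and allow arbitrary reordering within each segment. This relaxation can be solved in time $n^{O(g)}$.*

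*Proof* Passengers with the same segment, destination and assignment are interchangeable, so there are $O(g)$ types. Enumerate how many passengers of each type are allocated to each elevator.

For one elevator, let a state consist of the numbers of its waiting passengers of each type, the list of destinations on board, the current floor, and whether the last event was a pickup. A transition is a delivery, or a pickup from the first unexhausted segment of a queue. Whether it obeys (C1)–(C4) can be read from the state. Its cost is its duration times the number of the elevator's passengers who are still waiting. An optimal route is a shortest path in this acyclic graph of $n^{O(g)}$ states. □

**Theorem 1** *In every building the EDP is polynomially solvable in each of the following cases: (a) the passengers of a queue may be served in any order; (b) all destinations are floor 1; (c) all arrival floors are floor 1; (d) $m=1$.*

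*Proof* Case (a) is Lemma 1 with one segment per queue. In case (b), the passengers that an elevator takes from one queue can be permuted without changing the cost, so (a) applies.

In case (c), an elevator must take its passengers $Q$ at a time in order of arrival. The pickup time of a passenger is thus determined by the earlier passengers allocated to the same elevator. Allocate the passengers in order by dynamic programming. For each elevator, store the destinations in its current load and the time at which that load began to board. This time has $O(n)$ possible values.

In case (d), use the shortest path computation of Lemma 1. By (FIFO), the waiting passengers are now described by one number per queue. □

### 2.3 Unit capacity

The next proof uses Euler tours with prescribed orders of the outgoing arcs, as in Hauptmeier et al. (2001).

**Theorem 2** *In every building with $Q=1$ the EDP has a PTAS.*

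*Proof* Fix an integer $k$. Instances of bounded size are solved by enumeration, so let $n\ge k^2$ be large. Cut each queue into at most $k^2$ segments of at most $\lceil n/k^2\rceil$ passengers, and solve the relaxation of Lemma 1. We keep its allocation and repair each route. Since $Q=1$, it suffices to restore (FIFO).

Cut the route into at most $k$ *epochs* of at most $\lceil n/k\rceil$ consecutive passengers. Move each passenger to the first epoch that contains a member of the same segment. At most one segment of each queue straddles a given boundary between epochs, so $O(n/k)$ passengers are moved. Now (FIFO) holds between different epochs.

For each epoch, form a directed multigraph on the floors. It contains the rides and empty moves of the original epoch and one arc that closes this walk. The ride of a passenger who was moved out is kept as an empty move. For a passenger who was moved in, add the ride and an opposite empty move. Every floor has equal in-degree and out-degree.

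Order the outgoing arcs at each floor so that the rides appear in order of arrival. Always follow the first unused arc, and when there is none, jump to a floor that has one. The walk can get stuck only at the floor where it last started, and all arcs at that floor have then been used. Hence there are at most $F$ jumps.

The new route satisfies (FIFO). By the triangle inequality, an epoch that receives $s$ passengers is lengthened by $O(1+s)$. Each original epoch lasts $O(n/k)$, so each pickup is delayed by $O(k+n/k)=O(n/k)$. The cost increases by $O(n^2/k)$, which is a fraction $O(1/k)$ of the optimum. □

## 3 Monotone constraint systems

### 3.1 Definitions and known results

A *monotone matching* between two linearly ordered sets is the graph of a strictly increasing partial map. A *system* consists of Boolean variables and constraints. A constraint is a list of variables, whose length is its *arity*, together with a truth table. An *occurrence* is a position in such a list.

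A system is *$d$-monotone* if it is given with linear orders on its variables and on its constraints, and with a partition of its occurrences into $d$ monotone matchings between them. A class of systems is *gap-hard* if, for some $\varepsilon>0$, it is NP-hard to distinguish its satisfiable members from those in which every assignment violates at least a fraction $\varepsilon$ of the constraints.

We use four published results.

- **(K1)** Systems of arity three are gap-hard (Arora and Safra 1998; Arora et al. 1998).
- **(K2)** There are constants $q_0$ and $\kappa>0$ such that a circuit accepting a set $\mathcal L$ of binary words can be converted in polynomial time into a list of tests, each reading at most $q_0$ bits of a word $u$ and of an auxiliary string $\pi$. If $u\in\mathcal L$, all tests pass for some $\pi$. If $u$ has relative distance more than $1/8$ from $\mathcal L$, at least a fraction $\kappa$ of them fail for every $\pi$ (Ben-Sasson et al. 2006; Dinur 2007).
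- **(K3)** There are constants $d_0$ and $\eta>0$ such that, for every $N$, one can construct in time $N^{O(1)}$ a family of $d_0$ monotone matchings on $\{0,\dots,N-1\}$ in which at least $\eta|S|$ pairs leave each set $S$ with $|S|\le N/2$ (Bourgain and Yehudayoff 2013; for bounded $N$, take all pairs).
- **(K4)** Every Boolean relation is a projection of the set of 0–1 solutions of some equations of the form $x+y+z=1$, in which variables may repeat (Schaefer 1978).

We need a version of (K1) for monotone systems. We know of no published statement of it, and therefore include a proof.

### 3.2 Triangular systems

Let $\Omega=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_k}$. For $I\subseteq\{1,\dots,k\}$, a subscript $I$ denotes projection onto the coordinates in $I$. A map $g:\Omega\to\Omega$ is *triangular* if, for each $i$, the difference $g(\omega)_i-\omega_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. Such a map is a bijection.

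A *triangular system* of depth $k$, arity $q$ and width $b$ has variables $X_I(x,a)$, where $I\subseteq\{1,\dots,k\}$, $x\in\Omega_I$ and $1\le a\le b$. We call $X_I(x,\cdot)$ a *row*. There is one constraint for each $\omega\in\Omega$, on the variables

$$X_{I_j}\big(g_j(\omega)_{I_j},\,a_j(\omega)\big),\qquad j=1,\dots,q. \tag{1}$$

The sets $I_j$ do not depend on $\omega$, and the maps $g_j$ are triangular. The functions $a_j$ and the truth tables are arbitrary.

**Lemma 2** *For some constant depth and arity, triangular systems of width one are gap-hard.*

*Proof* A system from (K1) is triangular with $k=1$ and all $I_j=\emptyset$. We reduce its width by proof composition (Arora and Safra 1998), using the decoding of a polynomial along a line (Beaver and Feigenbaum 1990).

*Step 1: from width $b$ to width $(\log b)^{O(1)}$.* We may assume $b\ge4$. Let $H=\lceil\log_2b\rceil$, let $r$ be the least integer with $H^r\ge b$, and put $D=rH$. Choose a prime $p$ with $2D<p\le4D$. Regard the indices $a$ as distinct points of $\{0,\dots,H-1\}^r$, and put $v_a=(1,a)$.

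By interpolation and homogenization, every $\xi\in\{0,1\}^b$ has a homogeneous polynomial $P_\xi$ of degree $D$ in $r+1$ variables over $\mathbb F_p$ with $P_\xi(v_a)=\xi_a$ for all $a$. For every $z$, the coefficient of $t^D$ in $P_\xi(z+tv_a)$ is then $\xi_a$.

Put $L=4(r+1)DH$ and $M=L^{r+1}=b^{O(1)}$. Identify the elements of $\mathbb Z_M$ with their digit vectors in base $L$. Call $z$ *safe* if all its digits are smaller than $L-2DH$. At least half of the elements are safe. For safe $z$ and $0\le t\le2D$, the sum $z+tv_a$ involves no carry.

Encode the elements of $\mathbb F_p$ by distinct Hadamard codewords of length less than $2p$. For $\beta\in\{0,1\}$, let $\mathcal L_\beta$ consist of the encodings of $(\varphi(0),\dots,\varphi(2D))$, where $\varphi$ has degree at most $D$ and coefficient $\beta$ at $t^D$. The relative distance between $\mathcal L_0$ and $\mathcal L_1$ exceeds $1/4$, and both sets have circuits of size $H^{O(1)}$. Apply (K2) to them. By repetition and padding, both lists have the same number $R$ of tests, and every test reads exactly $q_0$ bits of $u$ and $q_0$ bits of $\pi$.

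The new constraints are indexed by $(\rho,\omega,z)\in\mathbb Z_R\times\Omega\times\mathbb Z_M$. There are two kinds of new variables.

- For each old row $X_I(x,\cdot)$ and each $z$, there is a row $T_I(x,z,\cdot)$ with room for one codeword.
- For each $(\omega,z)$, there are bits $\beta_1,\dots,\beta_q$ and auxiliary strings $\pi_1,\dots,\pi_q$. They are appended to the row $T_{\{1,\dots,k\}}(\omega,z,\cdot)$.

All rows are padded to a common width $H^{O(1)}$. Let $u_I(x,z,a)$ be the concatenation of the codeword parts of the rows $T_I(x,z+tv_a,\cdot)$ for $t=0,\dots,2D$.

Constraint $(\rho,\omega,z)$ always holds if $z$ is unsafe. Otherwise it requires that $(\beta_1,\dots,\beta_q)$ satisfy the old constraint $\omega$, and that for each $j$ the $\rho$th test for $\mathcal L_{\beta_j}$ accept $u_{I_j}(g_j(\omega)_{I_j},z,a_j(\omega))$ with $\pi_j$. It reads the bits needed for both values of $\beta_j$, so its arity is $q(1+4q_0)$.

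The value of $t$ for any one of these reads depends only on $\rho$, and the map

$$(\rho,\omega,z)\mapsto\big(\rho,\ g_j(\omega),\ z+t(\rho)\,v_{a_j(\omega)}\big)$$

is triangular. The reads of $\beta_j$ and $\pi_j$ use the identity map. Hence the new system is triangular, and its size is polynomial.

If the old system has a solution, store the encoding of $P_\xi(z)$ in $T_I(x,z,\cdot)$, where $\xi=X_I(x,\cdot)$. With the correct $\beta_j$ and $\pi_j$, all new constraints hold.

Suppose instead that every old assignment violates at least a fraction $\varepsilon$ of the constraints. Take any new assignment and any safe $z$. Define $X_I(x,a)=\beta$ if $u_I(x,z,a)$ is within distance $1/8$ of $\mathcal L_\beta$, and $X_I(x,a)=0$ if there is no such $\beta$. If this assignment violates $\omega$, then either the $\beta_j$ violate $\omega$, or for some $j$ the tested word is farther than $1/8$ from $\mathcal L_{\beta_j}$. In both cases $(\rho,\omega,z)$ fails for at least a fraction $\kappa$ of the $\rho$. The new gap is at least $\kappa\varepsilon/2$.

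*Step 2: to width one.* Apply Step 1 twice. If the original size is $s$, the width is now $b=(\log\log s)^{O(1)}$, so $M=(2b)^b$ is polynomial in $s$. Write $z\in\mathbb Z_M$ in base $2b$, and call it safe if no digit equals $2b-1$. Again at least half of the elements are safe.

Introduce variables $T_I(x,z)$ and constraints indexed by $(\omega,z)\in\Omega\times\mathbb Z_M$. The constraint always holds for unsafe $z$. For safe $z$, it is the old constraint $\omega$ with each $X_I(x,a)$ replaced by

$$T_I(x,z+e_a)+T_I(x,z)\pmod 2, \tag{2}$$

where $e_a$ is the $a$th unit vector. This is a triangular system of width one. An old solution gives the new solution $T_I(x,z)=\sum_az_aX_I(x,a)\bmod2$. Conversely, (2) defines an old assignment for every safe $z$, so the gap is at most halved. □

### 3.3 Reduction to four matchings

We first replace repeated variables by copies joined along expanders, following Papadimitriou and Yannakakis (1991). Dvir and Wigderson (2010) used the fact that similar products preserve monotonicity.

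**Lemma 3** *For some constants $d$ and $q$, the $d$-monotone systems of arity at most $q$ are gap-hard.*

*Proof* Take a system from Lemma 2, and omit the index $a$. Introduce variables $Y_I(\omega)$ for all $I$ and all $\omega\in\Omega$. Impose the old constraint $\omega$ on $Y_{I_1}(g_1(\omega)),\dots,Y_{I_q}(g_q(\omega))$. These constraints form one family. For every $I$, every $i\notin I$ and every matching from (K3) on $\mathbb Z_{N_i}$, add another family. It consists of the equalities $Y_I(\omega)=Y_I(\omega')$, where $\omega'$ arises from $\omega$ by applying the matching to coordinate $i$. There are $O(|\Omega|)$ constraints, and an old solution gives the new solution $Y_I(\omega)=X_I(\omega_I)$.

Order $\Omega$ lexicographically. Order the variables by $I$ and then by $\omega$, and the constraints by family and then by $\omega$. Each map $\omega\mapsto\omega'$ is increasing. For a triangular map, partition $\Omega$ into $2^k$ classes according to which of the $k$ additions wrap around. Two points of one class receive the same shifts up to and including their first differing coordinate, so their order is preserved. Thus the system is $O(1)$-monotone.

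Let $Y$ violate $V$ constraints, and let $X_I(x)$ be the majority value of $Y_I$ on $\{\omega:\omega_I=x\}$. Choose $\omega$ uniformly, and resample its coordinates outside $I$ one at a time to obtain $\omega^*$. Consider a line in direction $i$ on which $Y_I$ has minority set $S$. Resampling on this line changes the value with probability at most $2|S|/N_i$, and the line contains at least $\eta|S|$ violated equalities. Therefore

$$\Pr[Y_I(\omega)\ne X_I(\omega_I)]\le\Pr[Y_I(\omega)\ne Y_I(\omega^*)]\le\frac{2V}{\eta|\Omega|}.$$

Since the $g_j$ are bijections, $X$ violates at most $(1+2q/\eta)V$ old constraints. □

The next step is a form of the unraveling of Kannan (1985); see also Dujmović et al. (2016). A *clause* is a constraint stating that exactly one of two or three distinct variables equals 1.

**Lemma 4** *The 4-monotone systems of clauses are gap-hard.*

*Proof* By (K4), replace each constraint from Lemma 3 by a bounded number of equations $x+y+z=1$ with private auxiliary variables. Order the equations and the auxiliary variables by the constraint they come from, with the auxiliary variables after the old ones. Classify the occurrences by their position in the replacement, and by the old matching or the auxiliary variable of the replacement that they use. Each class is a monotone matching. We obtain a gap-hard class with matchings $M_1,\dots,M_d$, where $d$ is a constant.

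Let $V$ be the set of variables that occur, and let $S$ be the set of occurrences, ordered by equation and position. Order $V\cup S$ with $V$ first. Introduce variables $y^t$ for $y\in V\cup S$ and $1\le t\le2d+1$, ordered by $t$ and then by $y$. The clauses are, in this order:

1. $y^t+y^{t+1}=1$ for $t\le2d$, ordered by $y^t$;
2. $x^{2j}+s^{2j-1}=1$ for each occurrence $s\in M_j$ of a variable $x$, ordered by $j$ and then by $s$;
3. $s_1^{2d+1}+s_2^{2d+1}+s_3^{2d+1}=1$ for the three occurrences of each equation, in the order of the equations.

The two positions in type 1 and the two positions in type 2 give four monotone matchings. Only the second of them contains variables with $t=2d+1$. The three positions in type 3 can therefore be appended to the other three.

A solution extends by giving $y^t$ the value of $y$ for odd $t$ and the opposite value for even $t$. Conversely, put $x=x^1$. An old equation holds if all clauses of type 1 for its variables, and all clauses for its occurrences, hold. A violated clause thus spoils at most $d$ equations. The size has grown by a constant factor, so a constant gap remains. □

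### 3.4 Claws

A *layered graph* is a bipartite graph with ordered sides $U_1,U_2$, whose edges are partitioned into ordered *layers* $E_1,\dots,E_7$. Along each layer both endpoints are non-decreasing, and a vertex has at most two edges in a layer. If it has two, the first is *early* and the second is *late* at that vertex. Layers 1–4 have colour A, layers 5 and 6 have colour B, and layer 7 has colour C.

A *claw* consists of three edges of different colours at a common vertex, its *centre*. It is *admissible* if it does not contain both an early and a late edge of its centre. The following reduction adapts the ring gadget for three-dimensional matching (Garey and Johnson 1979) and the approach of Dyer and Frieze (1985) to edge partitions.

**Proposition 1** *For some $\varepsilon_0>0$ it is NP-hard to distinguish the following cases for a layered graph with $N$ edges of each colour.*

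- *(Yes) The edges can be partitioned into admissible claws.*
- *(No) Every family of edge-disjoint claws has at most $(1-\varepsilon_0)N$ members.*

*Proof* Take a system from Lemma 4. For a variable $x$ with $r$ occurrences, put vertices $x_1,\bar x_1,\dots,x_r,\bar x_r$ into $U_1$ in this order, one pair per occurrence, and keep the order of the variables. The vertices of $U_2$ are the following equations. Each is joined to its terms by edges of its own colour.

- Colour A: for each clause of size $c$, in order, first $\sum x_i=1$ and then $\sum\bar x_i=c-1$, the sums being over the occurrences in the clause. The two edges of an occurrence in the $j$th matching go to $E_j$.
- Colour B: $\bar x_i+x_{i+1}=1$, with $x_{r+1}=x_1$, ordered by $x$ and $i$. The edge to $x_1$ goes to $E_6$, and the others go to $E_5$.
- Colour C: $x_i+\bar x_i=1$, ordered by $x$ and $i$. Both edges go to $E_7$.

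In each layer, ordered by $U_1$, the endpoints in $U_1$ increase strictly and those in $U_2$ do not decrease.

To an equation with $c$ terms and right-hand side $h$, attach $c-h\in\{1,2\}$ pendant edges of each of the other two colours, using layers $E_1$, $E_5$ and $E_7$. Insert each pendant edge into its layer according to its equation, and insert its leaf into $U_1$ between the endpoints of the neighbouring edges. The result is a layered graph. Each colour has $N$ edges, where $N$ is four times the number of occurrences.

Given a solution, put $x_i=x$ and $\bar x_i=1-x$, and take the claw at every vertex of value 1. Each equation retains $c-h$ edges of its own colour. Combine them with the pendant edges, pairing first with first and second with second. All these claws are admissible.

Conversely, take $N-s$ disjoint claws, and give a term the value 1 exactly when it is a centre. If all edges at an equation are covered, its pendant edges force it to be the centre of exactly $c-h$ claws, so the equation holds. Hence at most $3s$ equations fail. Put $x=x_1$. A clause holds if its first equation and the equations of colours B and C for its variables hold. A variable lies in at most four clauses, so at most $12s$ clauses fail. There are at least $N/12$ clauses, and the claim follows. □

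### 3.5 Labels

The last tool is the self-matching property of Haeupler and Shahrasbi (2021). We give a short proof using a greedy code, as in Schulman and Zuckerman (1999).

**Lemma 5** *For every $\delta>0$ there is a constant $\Lambda$ such that one can compute, in time $M^{O(1)}$, labels $\lambda:\{1,\dots,M\}\to\{1,\dots,\Lambda\}$ with the following property. Every monotone matching of pairs $(x,y)$ with $x\ne y$ and $\lambda(x)=\lambda(y)$ has at most $\delta M$ pairs.*

*Proof* Let $M\ge2$, $\ell=\lceil\log_2M\rceil$ and $\Lambda=\lceil16^{4/\delta}\rceil$. Choose $\lceil M/\ell\rceil$ words of length $\ell$ in turn. Require that the new word have no monotone matching of at least $\delta\ell/4$ equal letters with an earlier word, and no such matching with itself without fixed points.

There are at most $2^\ell4^\ell$ matchings to avoid. A random word realizes each with probability at most $\Lambda^{-\delta\ell/4}\le16^{-\ell}$. This also holds within one word, because an increasing map without fixed points has no cycles. So a suitable word exists, and it can be found among the $\Lambda^\ell=M^{O(1)}$ candidates.

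Concatenate the words and keep the first $M$ letters. A monotone matching meets fewer than $2\lceil M/\ell\rceil\le4M/\ell$ pairs of words, each in fewer than $\delta\ell/4$ pairs. □

## 4 Hardness analysis

### 4.1 Description of the instances

Fix $m\ge2$ and $Q\ge2$, and take a layered graph from Proposition 1. Let $v_1(e)$ and $v_2(e)$ be the ends of edge $e$. For each $i=3,\dots,m$, give every edge a private end $v_i(e)$ on a new side $U_i$, ordered by layer and by position in the layer.

For every edge $e$ and side $i$ we define two *markers*, $\mathrm{open}(e,i)$ and $\mathrm{close}(e,i)$. There are $M=6mN$ markers. The *clock order* sorts them first by $i$, then by the vertex $v=v_i(e)$, and then into three stages:

1. the openings of the edges that are not late at $v$;
2. the closings of the early edges, followed by the openings of the late edges;
3. the remaining closings.

Ties are broken arbitrarily. The markers of one side and one layer form a *class*. List all markers class by class, each class in clock order, and label this list by Lemma 5. The constant $\delta$ is chosen in Proposition 2.

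All elevators start at floor 1, and all passengers travel upwards. Floor $4+j$ is the *floor of layer $j$*. Above floor 12 there are some *letter floors*, and above these is the top floor. Each marker has a *word* whose letters are letter floors. There are two versions.

- *Version I.* The letter floors are 13 and 14, written $\mathtt0$ and $\mathtt1$, and the top floor is 15. A marker with label $\lambda$ has the word $\mathtt1\,\mathtt0^\lambda\,\mathtt1$. All passengers created below for markers of side $i$ are assigned to elevator $i$.
- *Version II.* There is a letter floor for each pair $(i,\lambda)$. A marker of side $i$ with label $\lambda$ has the one-letter word $(i,\lambda)$. No passenger is assigned.

The queues are as follows; see also Table 1. All elapsed times are zero.

*Floor 1* holds $mB$ *ballast* passengers bound for the top floor. The number $B$, a multiple of $Q$, is chosen in Sect. 4.4. All other passengers are called *ordinary*.

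*Floor 2* holds the markers in clock order. Each letter of a marker's word is represented by a *tick*, which consists of one *signal* passenger bound for that letter floor and $Q-1$ *feeders* bound for the floor of the marker's layer. Every tick is followed by $Q$ *separators* bound for the top floor.

*Floor $2+i$*, for $i=1,2$, holds a *group* for each admissible claw centred in $U_i$. It has $Q-1$ passengers bound for the floor of the claw's A-edge and one bound for the floor of its B-edge. Groups are ordered by centre, and at each centre the claws without a late edge come first.

*The floor of layer $j$* holds, for each $e\in E_j$ in order,

$$\mathrm{open}(e,m),\dots,\mathrm{open}(e,1),\quad e,\quad\mathrm{close}(e,m),\dots,\mathrm{close}(e,1). \tag{3}$$

Here each letter of a marker's word is represented by $Q-1$ *echo* passengers bound for that letter floor. An A-edge is represented by $Q-1$ passengers bound for floor 12, a B-edge by one passenger bound for floor 11, and a C-edge by one passenger bound for floor 12. The queue ends with *reserves* bound for the top floor, one for each group passenger whose destination is this floor.

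**Table 1** The queues of the instance

| Floor | Passengers (destination) |
|---|---|
| 1 | ballast (top) |
| 2 | signals (letter floors), feeders (5–11), separators (top) |
| 3, 4 | groups (5–10) |
| 5–8 | A-passengers (12), echoes (letter floors), reserves (top) |
| 9, 10 | B-passengers (11), echoes (letter floors), reserves (top) |
| 11 | C-passengers (12), echoes (letter floors) |
| 12 and above | none |

There are $O(N)$ ordinary passengers. The markers of a class appear in the same order at floor 2 and at the floor of their layer.

A *run* is a part of a route from a pickup into the empty car until the car is next empty. It is *perfect* if the car is full all the way from its first floor to its last. The passengers of a perfect run split into $Q$ *chains* from the first floor to the last, in which each passenger boards where the previous one leaves. In particular, a perfect run that carries a passenger to a floor $f\ge12$ ends at $f$.

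### 4.2 Routes from a claw partition

**Lemma 6** *In the Yes case, the ordinary passengers can be served by feasible routes in which all but at most six runs are perfect and no elevator moves upwards empty after its first pickup.*

*Proof* First, elevator $i$ serves the markers of side $i$ in clock order. For each tick it makes one run, in which the feeders are replaced by the corresponding echoes, and then one run with the separators.

For $i=1,2$, it also serves the claws of the partition centred at each $v\in U_i$, in the order of their groups. Those without a late edge are served after stage 1 of $v$, and the others after stage 2. The run for a claw starts with its group, replaces the group by the A-passengers and the B-passenger, and replaces the latter by the C-passenger at floor 11. By admissibility, each edge $e$ of the claw is served between $\mathrm{open}(e,i)$ and $\mathrm{close}(e,i)$. Thus (FIFO) holds.

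Next, elevator 2 takes the unused groups of floor 3, and elevator 1 takes those of floor 4. Neither has loaded at that floor before. The group passengers are replaced by reserves. Finally, elevator 1 takes the remaining reserves floor by floor, $Q$ at a time.

Only the last run from each of floors 5–10 can be imperfect, and it leaves nobody behind, so (C4) holds. Every run starts below floor 12 and ends at or above it, so the moves between runs are downwards. □

### 4.3 Claws from routes

Consider any feasible solution, and let $k$ be the number of imperfect runs that carry an ordinary passenger. A perfect run *aligns* a marker if it carries a signal and an echo of that marker. Put

$$\Delta=98m^3Q^2\delta M+2Q^3k.$$

**Lemma 7** *At most $\Delta$ markers are not aligned, and at most $\Delta$ perfect runs lead from floor 2 to floor 12.*

*Proof* Nobody is bound for floor 2, so a perfect run with a signal starts there. At most $Qk$ signals lie in imperfect runs.

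*Version I.* All passengers at floor 2 are assigned. By (FIFO), a perfect run from this floor therefore starts with $Q$ consecutive passengers. These include a signal or a separator, so the run does not end at floor 12. If they include a signal, they include no separator and form exactly one tick.

Call a tick and its run *regular* if the run is perfect and consists of the tick and $Q-1$ echoes of the tick's class. A tick in a perfect run can be irregular only if a feeder is followed in its chain by a B-passenger and then by an echo of layer 7. This cannot happen to a tick of layer 7. Each class has exactly $Q-1$ echoes per tick, so at most $(Q-1)Qk$ echoes of layer 7 lie outside regular runs. Consequently at most $Q^2k$ ticks are irregular, and at most $Q^3k$ echoes lie outside regular runs.

Call a marker *intact* if all its ticks are regular and the echoes they take are consecutive in its class. An echo skipped between two consecutive regular ticks is picked up between their runs, and hence not in a regular run. It is skipped by at most one marker. Thus at most $2Q^3k$ markers are not intact.

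The echoes taken by an intact marker $\mu$ with label $\lambda$ spell

$$\mathtt1^{Q-1}\,\mathtt0^{\lambda(Q-1)}\,\mathtt1^{Q-1}.$$

These zeros form a maximal block in the class. They are therefore the zeros of a marker $\mu'$ with the same label, and $\mu$ is aligned if $\mu'=\mu$. By (FIFO), the map $\mu\mapsto\mu'$ is strictly increasing on each of the $7m$ classes. By Lemma 5, at most $7m\delta M$ intact markers have $\mu'\ne\mu$.

*Version II.* Call a perfect run *false* if it carries the signal of a marker $\mu$ and a signal or echo of another marker $\mu'$. The two labels are then equal. Choose one such pair for each false run. Sort these runs by elevator, by the classes of $\mu$ and $\mu'$, and by whether the second passenger is a signal or an echo. This gives at most $98m^3$ sets.

Along the runs of one set, (FIFO) shows that $\mu$ increases strictly and $\mu'$ does not decrease. Each $\mu'$ occurs at most $Q$ times, so by Lemma 5 the set has at most $Q\delta M$ runs. Hence at most $\Delta$ signals lie in false or imperfect runs.

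In the run of any other signal, the remaining $Q-1$ chains begin with feeders and end with echoes of the same marker, which is thus aligned. At most $(Q-1)\Delta$ feeders are left over, and a perfect run from floor 2 to floor 12 needs $Q$ of them. □

Call an edge *good* if all its $2m$ markers are aligned.

**Lemma 8** *Let an elevator pick up a passenger of a good edge $e$ in a run $R$ that ends at floor 12. Then, for some side $i$, this elevator aligns $\mathrm{open}(e,i)$ before $R$ and $\mathrm{close}(e,i)$ after $R$.*

*Proof* Choose an aligning run for each marker of $e$. Markers of different sides have different runs, because the elevators differ in Version I and the last floors differ in Version II.

Let $i<i'$. At floor 2, markers of side $i$ precede those of side $i'$. By (FIFO), one elevator cannot align a marker of side $i$ and a marker of side $i'$ that precedes it in (3). This applies to two openings, to two closings, and to the pair $\mathrm{close}(e,i)$, $\mathrm{open}(e,i')$.

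There are $m$ elevators, so each aligns exactly one opening and one closing of $e$. The side of its closing is at least the side of its opening. Summing over the elevators shows that the two sides are equal. By (3) and (FIFO), $R$ lies between the two runs. It differs from both, since they end at letter floors. □

**Proposition 2** *If $\delta$ is small enough in terms of $m$ and $Q$, then in the No case every feasible solution has $k\ge\varepsilon_0N/(10Q^5)$.*

*Proof* Discard the C-passengers whose run is imperfect, starts at floor 2, or carries a passenger of an edge that is not good. A run has at most $Q$ C-passengers, and an edge has at most $Q$ passengers. By Lemma 7, at least $N-Qk-2Q^2\Delta$ C-passengers remain. Let $R$ be the run of one of them. It ends at floor 12.

The run $R$ cannot carry two C-edges $e<e'$. By Lemma 8, the elevator would then pick up an echo of a closing of $e$ after the passenger of $e'$, contrary to (FIFO). Hence the other $Q-1$ chains of $R$ end with A-passengers, and $R$ starts below floor 9. Since $R$ carries no feeder, its C-passenger is preceded in its chain by a B-passenger.

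Let $e,e'$ be edges with passengers in $R$, and let $i,i'$ be the sides given by Lemma 8. The elevator picks up a signal of $\mathrm{open}(e,i)$ before one of $\mathrm{close}(e',i')$. It also picks up a signal of $\mathrm{open}(e',i')$ before one of $\mathrm{close}(e,i)$. The clock order sorts by side and vertex, so $v_i(e)=v_{i'}(e')$. All edges of $R$ therefore share a vertex. It lies in $U_1\cup U_2$, since the other vertices have only one edge.

Each of these runs has exactly $Q-1$ A-passengers, and so has each A-edge. By Hall's theorem we can choose a different A-edge from each run. Together with the B-edges and C-edges, these form disjoint claws. Thus

$$\varepsilon_0N\le Qk+2Q^2\Delta\le5Q^5k+1176\,m^4Q^4\delta N.$$

It suffices to choose $\delta$ so that the last term is at most $\varepsilon_0N/2$. □

### 4.4 Waiting times

**Theorem 3** *Let $m\ge2$ and $Q\ge2$.*

*(a) For every uniform building with $F\ge15$ floors there is an $\varepsilon>0$ such that approximating the minimum average waiting time within a factor $1+\varepsilon$ is NP-hard.*

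*(b) There is a constant $F_0(m,Q)$ such that, for $F\ge F_0$, the same holds for instances without assigned requests.*

*Proof* Use Version I for (a) and Version II for (b), on the lowest floors of the building. Let $B=KQN$, where the integer $K$ is chosen below. Until then, constants in $O(\cdot)$ do not depend on $K$.

For a passenger $i$ who rides $\ell_i$ floors, put $p_i=2\ell_i/Q+2\sigma$. Let $p$ be this value for ballast, and let $W=O(N)$ be the sum of the $p_i$ over the ordinary passengers. Ballast rides are strictly the longest, so

$$p_i+2/Q\le p\qquad\text{for every ordinary passenger }i. \tag{4}$$

In the Yes case, use the routes of Lemma 6 and let elevator $h$ return to floor 1, at time $T_h$. The total upward distance is $\sum_i\ell_i/Q+O(1)$, summed over the ordinary passengers, and the downward distance is the same. Hence $\sum_hT_h\le W+O(1)$. Each elevator then serves $B$ ballast passengers, picking up the $r$th by time $T_h+rp+O(1)$. The ordinary passengers contribute $O(N^2)$, so the cost is at most

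$$\tfrac12mpB^2+BW+O(N^2+B). \tag{5}$$

In the No case, take any feasible solution. Select one ordinary passenger in each of the $k$ imperfect runs. Put $p_i'=p_i+2/Q$ for the selected passengers and $p_i'=p_i$ for all others. The length of a run is at least $1/Q$ times the sum of its rides, and exceeds this by at least $1/Q$ if the run is imperfect. At any moment, an elevator has descended at least as far as it has ascended, less $F$. Since a run carries $O(1)$ passengers,

$$t_j\ge\sum_{i\prec j}p_i'-O(1), \tag{6}$$

where $i\prec j$ means that $i$ is picked up before $j$ by the same elevator.

Let elevator $h$ serve $B_h$ ballast passengers, and let $W_h$ be the sum of the $p_i'$ over its ordinary passengers. Then $\sum_hB_h=mB$ and $\sum_hW_h=W+2k/Q=O(N)$. Sum (6) over $j$. Two ballast passengers of one elevator contribute $p$. By (4), a ballast passenger and an ordinary passenger $i$ of one elevator contribute at least $p_i'$, in either order. The cost is therefore at least $\sum_h(\tfrac12pB_h^2+B_hW_h)-O(B)$.

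Write $B_h=B+y_h$, so that $\sum_hy_h=0$, and use $\tfrac12py_h^2+y_hW_h\ge-W_h^2/(2p)$. The cost is at least

$$\tfrac12mpB^2+BW+2kB/Q-O(N^2+B). \tag{7}$$

By Proposition 2, $2kB/Q\ge\varepsilon_0KN^2/(5Q^5)$. Choose the constant $K$ so that (7) exceeds (5) by at least $N^2$ for all large $N$. Graphs of bounded size can be decided directly. Now (5) is $O(N^2)$, so the two cases differ by a constant factor. The instance has $O(N)$ passengers and is constructed in polynomial time. □

Theorems 1–3 give the classification announced in Sect. 1.

**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$. In a uniform building with at least 15 floors, the EDP of Sect. 2.1 has a PTAS if and only if $m=1$ or $Q=1$.*

Door operation and acceleration add a bounded amount to each flight time. The next corollary covers this case, with the time to pass one floor at nominal speed as the unit.

**Corollary 2** *For all $m\ge2$, $Q\ge2$ and $c\ge0$ there is a constant $F_1$ with the following property. In every building with $F\ge F_1$, $\sigma\le c$ and $\big|\tau(f,g)-|f-g|\big|\le c$ for all $f,g$, the EDP without assigned requests is NP-hard to approximate within some factor $1+\varepsilon$.*

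*Proof* Take the instances of Theorem 3(b) for $\sigma=0$, and move floor $f$ to $1+s(f-1)$ for an integer $s$. The feasible solutions are unchanged. Each pickup time is multiplied by $s$, up to an error of at most $4cn$. The gap between the two cases is thus at least $sN^2-8cn^2$. Since $n=O(N)$, a large constant $s$ preserves a constant ratio. □

**Remark 1** Theorem 3 concerns the optimal value itself. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomially solvable linear relaxation is within a factor $1+\varepsilon$ of the optimum on all instances in these buildings. In particular, no polynomially separable family of valid inequalities achieves this.

**Remark 2** Simultaneous arrivals are not essential. The elapsed times $\gamma_i=n-i$ add the same amount $O(N^2)$ to the total waiting time in both cases.

## 5 Concluding remarks and further research

Fixing the building does not make the EDP tractable. With assigned requests, two elevators of capacity two in a uniform 15-floor building already admit no PTAS unless $\mathrm P=\mathrm{NP}$. The difficulty disappears if the boarding order is free, if there is one elevator, or if the traffic is pure up-peak or down-peak. Results for these two traffic patterns alone therefore do not capture the complexity of the general problem.

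The hardness results are asymptotic: the queues are long, and $\varepsilon$ is very small. In the 15-floor instances, assigned and non-assigned requests are interleaved in the queues, as the formulation permits. The constants $F_0$ and $F_1$ given by the proof are far beyond the height of any real building.

Three questions remain. The first is the least number of floors that gives hardness, especially without assigned requests or with realistic door times. The second is whether the case $Q=1$, $m\ge2$ can be solved exactly in polynomial time. The third is whether a single constant approximation ratio is attainable in every fixed building.
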